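\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\Uset}{\mathbb U}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Energy-optimal predictive control on a manifold of steady states:
Geodesic drift and selection of the operating point}
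\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine where energy-optimal model predictive control (MPC) without
terminal conditions takes a discrete-time nonlinear port-Hamiltonian system
inside its turnpike set. This set need not be control invariant. We assume
that the motions which stay in it at zero cost for all times form a compact
connected manifold of steady states in the interior of the constraints. We
also assume smoothness near this manifold, reachability, controllable
linearizations and a condition on their invariant zeros. For large horizons
$N$, the closed loop then enters an $O(1/N)$-neighborhood of the manifold
exponentially fast, and its average cost is exponentially small in $N$. Our
main theorem describes the subsequent motion as $N\to\infty$. The state
follows a shortest geodesic of a dissipation metric to the set from which
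optimal leaving arcs emanate, and the remaining distance decays like
$e^{-t/N}$. Thus the end of the prediction, which is never executed, selects
the operating point however long the horizon is. In an explicit example, the
selected steady states are those of \emph{maximal} stored energy. Under the
same assumptions, a modified cost recovers optimal transient performance up
to any prescribed tolerance.
\end{abstract}

\section{Introduction}\label{se:intro}

A port-Hamiltonian (pH) model accounts for the energy that a plant stores,
dissipates and receives through its ports \cite{SJ14}. If $u$ is the input and
$y$ the passive output, then $u^\top y$ is the energy received in one time
step. This suggests regulating an output $h(x)$ by solving
\begin{equation}\label{eq:eocp}\tag{E-OCP}
\begin{aligned}
&\min_u\ \cJ_N(x_0,u)=\sum_{k=0}^{N-1}\big(u_k^\top y_k+|h(x_k)-y_{\rm ref}|^2\big)\\
&\text{s.t.}\quad x_{k+1}=f(x_k,u_k),\qquad x_k\in\X,\quad u_k\in\Uset .
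\end{aligned}
\end{equation}
The energy balance turns the cost into
\begin{equation}\label{eq:rot}
\cJ_N(x_0,u)=\sum_{k=0}^{N-1}\ell(x_k,u_k)+H(x_N)-H(x_0),
\end{equation}
where $H$ is the Hamiltonian and the rotated cost $\ell\ge0$ is the sum of
dissipation and squared tracking error.

Identities of this kind lead to turnpike theorems. Open-loop optimal
solutions stay, most of the time, close to the subspace or manifold $\Y$ on
which $\ell$ vanishes. See \cite{SPFWM21,PSWFM24,Ka24} for continuous time and
\cite{SSSW25} for discrete time. Singh, Schaller, Faulwasser and Worthmann
\cite{SSFW26} began the study of the associated MPC closed loop. They allow
$\Y$ to be non-invariant and estimate the time average of a function of the
distance to $\Y$. Such an estimate does not say where in $\Y$ the plant is
operated. For \eqref{eq:eocp} this question is essential. By \eqref{eq:rot},
the energy stored at the operating point is part of the cost, and $H$ is in
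general not constant on $\Y$.

The theory of dissipativity-based MPC does not answer the question. For a
single optimal steady state, strict dissipativity and controllability give
practical stability and near-optimal transient performance without terminal
conditions \cite{Gr13,GS14}. The term $H(x_N)$ then causes only an offset that
vanishes as $N\to\infty$, see also \cite{ZF18}. For optimal periodic orbits,
the end of the horizon can spoil the average performance, and multi-step or
discounted schemes are used instead \cite{MG16,SHMA24}. For more general
optimal sets, terminal conditions yield convergence to the set
\cite{DA18,MKA19}. Closest to our setting is \cite{AWW26}, where the optimal
steady states form a continuum. There, a terminal constraint gives convergence
to the continuum, and a particular point is stabilized after changing the stage
cost and the terminal constraint.

In this work we describe the long-run motion of the unmodified scheme. We
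assume that the zero-cost motions defined for all times form a compact
connected manifold $M\subset\Y$ of steady states, without boundary and in the
interior of the constraints. We further assume smoothness near $M$,
reachability of $M$, controllable linearizations, and that the linearizations
have no invariant zeros on the unit circle other than those caused by $M$
(Assumptions \ref{as:M}--\ref{as:reach}). This asks more of the turnpike than
\cite{SSFW26} does. On the other hand, we allow several inputs and any model
with an energy balance. Under these assumptions we prove the following.
\begin{itemize}
\item[(i)] The manifold $M$ is practically exponentially stable with radius
$O(1/N)$, and the average closed-loop cost is exponentially small in $N$
(Theorem \ref{th:stab}).
\item[(ii)] Let $\Xi\subset M$ be the set from which optimal leaving arcs
emanate. As $N\to\infty$, the closed-loop state on the time scale $t\sim N$ is
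\[
x_t=\gamma\big(1-e^{-t/N}\big)+o(1),
\]
where $\gamma$ is a shortest geodesic to $\Xi$ in an explicit Riemannian metric
on $M$. Moreover, $\Xi$ is practically asymptotically stable from every
admissible initial state (Theorem \ref{th:main}). This is our main result.
Minimizers, geodesics and leaving arcs need not be unique, and constraints may
be active on the leaving arcs.
\item[(iii)] The accumulated closed-loop cost is asymptotically optimal from
all initial states if and only if $\Xi$ consists of minimizers of $H$ on $M$
(Corollary \ref{co:energy}). This fails in an explicit example. A modified
cost, which uses no knowledge of $M$, makes the gap arbitrarily small
(Corollary \ref{co:fix}).
\end{itemize}

The mechanism is as follows. Traveling a distance $d$ along $M$ in $N$ steps
costs only about $d^2/N$. A long prediction therefore crosses $M$ to the point
where stored energy is best recovered, and MPC executes a fraction $1/N$ of
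this trip in every step. The law $d^2/N$ is known in physics under the name of
thermodynamic length \cite{SB83,SC12}. Open-loop turnpike estimates of order
$1/N$ for problems with drifting coordinates appear in \cite{Tr23}. The
limiting feedback is a Riemannian analogue of Kleinman's controller
\cite{Kl70}, although no terminal constraint is imposed here. The main step of
our proof is a bound on the increment of the value function with respect to the
horizon that is accurate to order $N^{-2}$. It turns the dynamic programming
identity into De Giorgi's energy-dissipation inequality for a gradient flow, in
the spirit of \cite{AGS08,SS04}.

Section \ref{se:prelim} states the problem and the assumptions. Section
\ref{se:stab} proves practical stability, and Section \ref{se:drift} proves the
main theorem and its consequences for the supplied energy. Section
\ref{se:example} contains the example and Section \ref{se:concl} concludes.

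\medskip\noindent\textbf{Notation:} We write $[i:j]=[i,j]\cap\Z$. The Euclidean
norm is $|\cdot|$ and the Euclidean distance to a set is $\dist$. A quadratic
form and its symmetric bilinear form share one symbol. The constants $C>0$,
$\rho\in(0,1)$ and $N_0$ may change from line to line. They never depend on the
horizon, the time, the initial state or the choice of minimizers.

\section{Preliminaries and problem description}\label{se:prelim}

\emph{System class:} Let $\X\subset\R^n$ and $\Uset\subset\R^m$ be compact. We
consider $x_{k+1}=f(x_k,u_k)$ with a passive output $y_k$ such that
\begin{equation}\label{eq:balance}
H(x_{k+1})-H(x_k)=u_k^\top y_k-\cD(x_k,u_k).
\end{equation}
The maps $f$, $H$, $h$ and $\cD\ge0$ are continuous. An instance is the
difference and differential representation used in \cite{SSSW25,SSFW26},
\begin{equation}\label{eq:dd}
\begin{gathered}
x_k^+=x_k+\tfrac12\big(J(x_k)-R(x_k)\big)Q(x_k+x_k^+),\\
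x_{k+1}=x_k^++bu_k,\qquad y_k=\tfrac12b^\top Q(x_k^++x_{k+1}),
\end{gathered}
\end{equation}
with $J$ skew-symmetric, $R$ positive semi-definite and $Q$ positive definite.
Here $H(x)=\frac12x^\top Qx$ and $\cD=\frac14|R^{1/2}Q(x+x^+)|^2$. We use only
\eqref{eq:balance}, which gives \eqref{eq:rot} with
\[
\ell(x,u)=\cD(x,u)+|h(x)-y_{\rm ref}|^2 .
\]
The turnpike set $\Y$ consists of those $x\in\X$ for which some $u\in\Uset$
satisfies $f(x,u)\in\X$ and $\ell(x,u)=0$.

A \emph{trajectory} on $[i:j]$ consists of states $x_i,\dots,x_j\in\X$ and
inputs $u_i,\dots,u_{j-1}\in\Uset$ that obey the dynamics. Infinite intervals
are allowed. We write $z_k=(x_k,u_k)$ and $\ell_k=\ell(z_k)$, and we call
$\sum_k\ell_k$ the cost of the trajectory. Let $\cC_T(a,b)\in[0,\infty]$ be the
least cost of going from $a$ to $b$ in exactly $T$ steps. A trajectory on
$[i:j]$ is \emph{minimal} if its cost equals $\cC_{j-i}(x_i,x_j)$. Let $V_L(x)$
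be the least cost of a trajectory on $[0:L]$ starting at $x$, where $L=\infty$
is permitted.

\medskip\noindent\emph{Problem description:} For a bounded lower semicontinuous
function $\Phi:\X\to\R$, set
\begin{equation}\label{eq:W}
W_N(x)=\min\Big\{\sum_{k=0}^{N-1}\ell_k+\Phi(x_N)\ \Big|\
\text{trajectories on $[0:N]$ with }x_0=x\Big\}.
\end{equation}
We call the minimizers \emph{plans}. By \eqref{eq:rot}, the plans for $\Phi=H$
are the solutions of \eqref{eq:eocp}. A \emph{closed-loop trajectory} with
horizon $N$ is a trajectory $(z_t)_{t\ge0}$ in which each $u_t$ is the first
input of some plan starting at $x_t$. Every piece of a plan is minimal, and
dynamic programming gives
\begin{align}
\textstyle\sum_{k=i}^{j-1}\ell_k&=W_{N-i}(x_i)-W_{N-j}(x_j)
&&\text{along plans},\label{eq:dp}\\
W_N(x_{t+1})-W_N(x_t)&=-\ell_t+(W_N-W_{N-1})(x_{t+1})
&&\text{along closed loops}.\label{eq:cl}
\end{align}
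The next three assumptions are in force throughout Sections \ref{se:stab} and
\ref{se:drift}. Smooth means $C^\infty$.

\begin{assumption}[Zero-cost operation]\label{as:M}
There are a nonempty compact connected smooth submanifold
$M\subset\operatorname{int}\X$ without boundary and a smooth map
$\bar u:M\to\operatorname{int}\Uset$ such that the trajectories on $\Z$ with zero
cost are exactly the constant sequences
$z_k\equiv\bar z(\xi):=(\xi,\bar u(\xi))$, $\xi\in M$.
\end{assumption}

The set $\Y$ may be larger than $M$. In \cite[Example 1]{SSFW26}, for instance,
$\Y$ is a segment and $M$ is the point $(1,1,0)^\top$. Put $\cM=\bar z(M)$, and
let $\cT_\xi\subset\R^{n+m}$ be its tangent space at $\bar z(\xi)$.

\begin{assumption}[Nondegeneracy]\label{as:nd}
The maps $f$ and $\ell$ are smooth near $\cM$. For $\xi\in M$ let
$[A_\xi\ B_\xi]=Df(\bar z(\xi))$ and $\cQ_\xi=\frac12D^2\ell(\bar z(\xi))$. A
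\emph{linearized trajectory} at $\xi$ is a sequence $\zeta_k=(\chi_k,\nu_k)$
with $\chi_{k+1}=A_\xi\chi_k+B_\xi\nu_k$. For every $\xi\in M$:
\begin{itemize}
\item[(a)] the pair $(A_\xi,B_\xi)$ is controllable;
\item[(b)] every linearized trajectory on $\Z$ with $\cQ_\xi(\zeta_k)\equiv0$
and $|\zeta_k|=O(1+|k|)$ is constant, with value in $\cT_\xi$.
\end{itemize}
\end{assumption}

Since $\ell\ge0$ vanishes on $\cM$, we have $D\ell=0$ on $\cM$ and
$\cQ_\xi\ge0$. The vectors in $\cT_\xi$ are steady states of the linearization
and lie in $\ker\cQ_\xi$. If $\dim M\ge1$, they produce an invariant zero at $1$
for the output $\cQ_\xi^{1/2}\zeta$. Condition (b) excludes further zero
directions on the unit circle, and Jordan chains at $1$. Stable and unstable
zeros are allowed, so the system need not be minimum phase.

\begin{assumption}[Reachability]\label{as:reach}
There is $K_0$ such that from every $x\in\X$ some trajectory reaches $M$ in at
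most $K_0$ steps.
\end{assumption}

In particular, \eqref{eq:W} is feasible for all $x\in\X$ and all $N$, so MPC is
recursively feasible. Plans exist by compactness and lower semicontinuity.

\begin{remark}[Other costs and rotating operation]\label{re:general}
Theorems \ref{th:stab} and \ref{th:main} use only \eqref{eq:W}, the continuity
of $f$ and $\ell\ge0$, and the three assumptions. They therefore apply to any
dissipative economic MPC problem whose rotated cost satisfies these
assumptions, with $\Phi$ the storage function. They also cover relative
equilibria. Suppose that orthogonal matrices $S_x,S_u$ leave $\X$, $\Uset$,
$\ell$ and $\Phi$ invariant, and that $f(S_xx,S_uu)=S_xf(x,u)$. In the variables
$(S_x^{-k}x_k,S_u^{-k}u_k)$ we obtain \eqref{eq:W} with $S_x^{-1}f$ in place of
$f$. If the assumptions hold for that map, the theorems hold in the rotating
frame. In the original frame, the zero-cost motions need not be steady or
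periodic.
\end{remark}

\section{Closed-loop practical stability}\label{se:stab}

We first show that the cost controls the distance to $\cM$. We then compute the
cost of moving along $M$ and the gain from moving more slowly. These results
give estimates for $W_N$, from which Theorem \ref{th:stab} follows.

Write $\delta(x)=\dist(x,M)$ and $\delta_k=\dist(z_k,\cM)$. Smoothness near
$\cM$ and compactness imply that along every trajectory
\begin{equation}\label{eq:elem}
\delta(x_k)\le\delta_k,\qquad \ell_k\le C\delta_k^2,\qquad
|x_{k+1}-x_k|\le C\delta_k,\qquad |z_{k+1}-z_k|\le C(\delta_k+\delta_{k+1}).
\end{equation}
A distance is called \emph{small} if it is below a threshold that depends only
on the system. If $\delta(x)$ is not small, then any bounded quantity is at most
$C\delta(x)^2$.

\begin{lemma}[Correction of approximate trajectories]\label{le:corr}
For each $T\ge n$ there are $\eps_T,C_T>0$ with the following property. Let
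$\xi\in M$. Let $z_0,\dots,z_{T-1}$ be arbitrary points within $\eps_T$ of
$\bar z(\xi)$, and let $x_T$ be within $\eps_T$ of $\xi$. Then there is a
trajectory $z'$ on $[0:T]$ from $x_0$ to $x_T$ with
\[
\max_k|z_k'-z_k|\le C_T\max_k|f(z_k)-x_{k+1}|.
\]
In particular, if $|a-\xi|$ and $|b-\xi|$ are small, then
\begin{equation}\label{eq:steer}
\cC_T(a,b)\le C\big(|a-\xi|^2+|b-\xi|^2\big),\qquad T\in\{n,n+1\}.
\end{equation}
\end{lemma}

\begin{proof}
Regard the defect $F=(f(z_k)-x_{k+1})_{k<T}$ as a function of
$v=(u_0,z_1,\dots,z_{T-1})$ and of the parameter $p=(x_0,x_T)$. At the constant
trajectory $\bar z(\xi)$ we have $F=0$, and $D_vF$ is onto by controllability.
The Lyusternik--Graves theorem \cite{DR14} then gives, for all nearby $(v,p)$, a
point $v'$ with $F(v',p)=0$ and $|v'-v|\le C|F(v,p)|$. The constants are uniform
because $M$ is compact. The constraints hold because $\cM$ lies in their
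interior. For \eqref{eq:steer}, take the constant sequence $\bar z(\xi)$, replace
its end states by $a$ and $b$, and use \eqref{eq:elem}.
\end{proof}

The following \emph{rescaling} is used twice. Let $z^j$ be trajectories on
$[-j:j+1]$ with $\max_{|k|\le j}\delta_k^j\le2s_j$, where $0<s_j\to0$. Let
$\bar z(\xi_j)$ be a point of $\cM$ nearest to $z_0^j$, and set
$\zeta_k^j=(z_k^j-\bar z(\xi_j))/s_j$. By \eqref{eq:elem}, the vectors
$\zeta^j_0$ and $\zeta_{k+1}^j-\zeta_k^j$ are bounded uniformly in $j$ and $k$.
Along a subsequence, $\xi_j\to\xi$ and $\zeta_k^j\to\zeta_k$ for every $k\in\Z$.
By Taylor's formula, $\zeta$ is a linearized trajectory at $\xi$. It has bounded
increments, and
\begin{equation}\label{eq:blow}
\ell_k^j/s_j^2\to\cQ_\xi(\zeta_k),\qquad
\delta_k^j/s_j\to\dist(\zeta_k,\cT_\xi).
\end{equation}

\begin{lemma}[The cost controls the distance to $\cM$]\label{le:det}
There are an integer $K_1$ and $C_1>0$ such that every trajectory on
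$[-K_1:K_1+1]$ satisfies
\begin{equation}\label{eq:det1}
\delta_0^2\le\tfrac12\max_{|k|\le K_1}\delta_k^2+C_1\sum_{|k|\le K_1}\ell_k .
\end{equation}
Moreover, every trajectory on a finite interval $[i:j]$ satisfies
\begin{equation}\label{eq:det2}
\sum_{k=i}^{j-1}\delta_k^2\le
C\Big(\sum_{k=i}^{j-1}\ell_k+\delta(x_i)^2+\delta(x_j)^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that for each $j$ a trajectory $z^j$ violates \eqref{eq:det1} with
$K_1=C_1=j$. Then the cost of $z^j$ tends to zero, so every pointwise limit of a
subsequence is a zero-cost trajectory on $\Z$. Assumption \ref{as:M} gives
$0<s_j:=\delta_0^j\to0$. Rescaling yields a linearized trajectory of at most
linear growth with $\cQ_\xi(\zeta_k)\equiv0$ and $\dist(\zeta_0,\cT_\xi)=1$. This
contradicts Assumption \ref{as:nd}(b).

We turn to \eqref{eq:det2}. If $\delta(x_i)$ is small, prolong the trajectory to
the left by $K_1$ steps at rest on $M$, followed by $n$ steps leading to $x_i$. By
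\eqref{eq:steer}, this adds at most $C\delta(x_i)^2$ to the cost. Proceed
symmetrically at the right end if $\delta(x_j)$ is small. For the resulting
trajectory, put $\beta_k=\delta_k^2$ in the first and last $K_1$ steps, and
$\beta_k=C_1\sum_{|r-k|\le K_1}\ell_r$ otherwise. The boundary values of $\beta$
vanish at a prolonged end. At an end that was not prolonged, they are at most
$C\delta(x_i)^2$ or $C\delta(x_j)^2$, respectively. Hence $\sum_k\beta_k$ is
bounded by the right-hand side of \eqref{eq:det2}.

For all $k$ we have $\delta_k^2\le\frac12\max_{|r-k|\le K_1}\delta_r^2+\beta_k$.
Iteration gives $\delta_k^2\le\sum_{p\ge0}2^{-p}\max_{|r-k|\le pK_1}\beta_r$.
Summing over $k$, we obtain
$\sum_k\delta_k^2\le\sum_{p\ge0}2^{-p}(2pK_1+1)\sum_k\beta_k$.
\end{proof}

The next lemma converts cost estimates into pointwise bounds. Its proof is the
hole-filling argument of Widman \cite{Wi71}.

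\begin{lemma}[Pointwise decay]\label{le:decay}
Let $\eta\ge0$. Suppose that a trajectory satisfies, for all times $i<j$ in its
interval,
\begin{equation}\label{eq:quasi}
\sum_{k=i}^{j-1}\ell_k\le
C_0\big(\delta(x_i)^2+\delta(x_j)^2+\eta|x_i-x_j|+(j-i)\eta^2\big).
\end{equation}
Then, with constants that depend only on $C_0$ and the system,
\[
\delta_k\le C\big(\eta+\rho^{k-i}\delta(x_i)+\rho^{j-k}\delta(x_j)\big)
\qquad\text{for all }i\le k<j .
\]
\end{lemma}

\begin{proof}
Put $a_k=\delta(x_k)^2$. Insert \eqref{eq:quasi} into \eqref{eq:det2} and use
$|x_i-x_j|\le C\sum_k\delta_k$. The resulting term $C\eta\sum_k\delta_k$ is at
most $\frac12\sum_k\delta_k^2+C(j-i)\eta^2$. Hence, for some $C_2>1$,
\begin{equation}\label{eq:hole}
\sum_{k=i}^{j}a_k\le\sum_{k=i}^{j-1}\delta_k^2+a_j
\le C_2\big(a_i+a_j+(j-i)\eta^2\big).
\end{equation}
Fix $i\le k\le j$, and let $S_r$ be the sum of $a$ over $[k-r:k+r]\cap[i:j]$.
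Apply \eqref{eq:hole} to this window for $r\ge1$. Its left end contributes to
$S_r-S_{r-1}$ if $r\le k-i$, and equals $i$ otherwise. The same holds at the right
end. With $\rho=1-1/C_2$ we get
\[
S_{r-1}\le\rho S_r+a_i\mathbf 1_{\{r>k-i\}}+a_j\mathbf 1_{\{r>j-k\}}+2r\eta^2 .
\]
Since $S_r$ is bounded in $r$, iteration gives
$a_k=S_0\le C(\eta^2+\rho^{k-i}a_i+\rho^{j-k}a_j)$. Finally, \eqref{eq:hole} on
$[k:k+1]$ shows that $\delta_k^2\le C_2(a_k+a_{k+1}+\eta^2)$.
\end{proof}

\begin{definition}[Dissipation metric]\label{de:metric}
For $\xi\in M$, let $\Lambda_\xi=[A_\xi-I\ \ B_\xi]$ and
\[
G_\xi(w)=\min\{\cQ_\xi(\zeta)\mid\Lambda_\xi\zeta=w\},\qquad w\in\R^n .
\]
The dissipation metric $g_\xi$ is the restriction of $G_\xi$ to the tangent space
$T_\xi M$.
\end{definition}

We check that $g$ is a smooth Riemannian metric. The matrix $\Lambda_\xi$ is onto
by controllability, and $\ker\Lambda_\xi\cap\ker\cQ_\xi=\cT_\xi$ by Assumption
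\ref{as:nd}(b). Thus $\cQ_\xi$ is positive definite on the smooth bundle
$\ker\Lambda_\xi\cap\cT_\xi^\perp$. It follows that there is a unique minimizer
$Z_\xi w\in\cT_\xi^\perp$, which is linear in $w$ and smooth in $\xi$. For
$w\in T_\xi M$, the \emph{ramp}
\begin{equation}\label{eq:ramp}
\zeta_k=Z_\xi w+k\,D\bar z(\xi)w
\end{equation}
is a linearized trajectory with cost $g_\xi(w)$ per step. By Assumption
\ref{as:nd}(b), $g_\xi(w)=0$ forces $w=0$.

Let $d$ be the Riemannian distance of $g$. It is equivalent to the Euclidean
distance on $M$. The spaces $\{w\mid G_\xi(w,w')=0\ \forall w'\in T_\xi M\}$ form a
smooth bundle complementary to $TM$. The tubular neighborhood theorem gives a
smooth retraction $\pi$ onto $M$ whose derivative at $\xi\in M$ has this space as
its kernel. Since $G_\xi\ge0$,
\begin{equation}\label{eq:proj}
G_\xi(w)\ge g_\xi(D\pi(\xi)w)\qquad\text{for all }w\in\R^n .
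\end{equation}
Away from $M$, let $\pi x$ be any nearest point of $M$. Then
$|\pi x-x|\le C\delta(x)$ on $\X$.

\begin{lemma}[Cost of transport along $M$]\label{le:transport}
Every trajectory on $[i:j]$ satisfies
\begin{equation}\label{eq:lower}
\sum_{k=i}^{j-1}\ell_k\ge
\frac{d(\pi x_i,\pi x_j)^2}{j-i}-C\sum_{k=i}^{j-1}\delta_k^3 .
\end{equation}
There is $T_0$ such that for all $\xi,\xi'\in M$ and $T\ge T_0$,
\begin{equation}\label{eq:upper}
\cC_T(\xi,\xi')\le\frac{d(\xi,\xi')^2}{T}\Big(1+\frac CT\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $\delta_k$ is small, write $z_k=\bar z(\xi)+\zeta$ with $|\zeta|=\delta_k$. Then
$\pi x_{k+1}-\pi x_k=D\pi(\xi)\Lambda_\xi\zeta+O(\delta_k^2)$, and \eqref{eq:proj}
gives
\[
d(\pi x_k,\pi x_{k+1})^2=g_\xi(D\pi(\xi)\Lambda_\xi\zeta)+O(\delta_k^3)
\le\cQ_\xi(\zeta)+C\delta_k^3\le\ell_k+C\delta_k^3 .
\]
If $\delta_k$ is not small, the outer inequality holds because $d$ is bounded.
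Summation, the Cauchy--Schwarz inequality and the triangle inequality prove
\eqref{eq:lower}.

Let $\gamma:[0,1]\to M$ be a minimizing geodesic from $\xi$ to $\xi'$, and put
$s=d(\xi,\xi')/T$. This number is small if $T_0$ is large. Define
\[
z_k=\bar z(\gamma(k/T))+T^{-1}Z_{\gamma(k/T)}\dot\gamma(k/T),\qquad k\in[0:T].
\]
The geodesic equation gives $|\ddot\gamma|\le C|\dot\gamma|^2$. Taylor's formula
therefore yields $f(z_k)-x_{k+1}=O(s^2)$ and $\ell(z_k)=s^2+O(s^3)$. Replace $x_0$
and $x_T$ by $\xi$ and $\xi'$, which is a change of size $O(s)$. Split $[0:T]$ into
blocks of lengths between $n$ and $2n$, and apply Lemma \ref{le:corr} to each
block. The first and the last block then cost $O(s^2)$. In the other blocks the
correction is $O(s^2)$ and $|D\ell|=O(s)$, so each step still costs $s^2+O(s^3)$.
The total is at most $Ts^2+C(Ts^3+s^2)$. This proves \eqref{eq:upper} because $Ts$
is bounded.
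\end{proof}

The next lemma is the key estimate. Near $\cM$, an additional time step
\emph{lowers} the minimal cost by about one stage cost. In discrete time we cannot
obtain this by reparametrization, so we first identify the rescaled minimizers.

\begin{lemma}[Gain from one more step]\label{le:slow}
Let $\kappa=1/(2C_1(2K_1+1))$. For every $\eps>0$ there are an integer $K$ and
$s_0>0$ with the following property. If a trajectory on $[-K:K+1]$ is minimal and
$\delta_k\le s\le s_0$ for $|k|\le K$, then
\[
\cC_{2K+2}(x_{-K},x_{K+1})\le
\sum_{|k|\le K}\ell_k-\max\{\ell_0,\kappa\delta_0^2\}+\eps s^2 .
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Suppose that for some $\eps$ there are counterexamples
$z^j$ with $K=j$ and $0<s_j\le1/j$. Let $\zeta=(\chi,\nu)$ be a rescaled limit at
$\xi$, and write $\cQ=\cQ_\xi$ and $\cT=\cT_\xi$.

\emph{Step 1: Linearized competitors can be realized.} Let $\zeta'$ be a
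linearized trajectory that goes from $\chi_a$ to $\chi_b$ in $T\ge n$ steps.
Consider the sequence $\bar z(\xi_j)+s_j\zeta_k'$, with its end states replaced by
$x_a^j$ and $x_b^j$. Its defects are $o(s_j)$, so Lemma \ref{le:corr} gives
\begin{equation}\label{eq:lift}
\limsup_{j\to\infty}\,s_j^{-2}\,\cC_T(x_a^j,x_b^j)\le\sum_k\cQ(\zeta_k').
\end{equation}
Take $T=b-a$ and use the minimality of $z^j$ and \eqref{eq:blow}. We find that
$\zeta$ minimizes $\sum_k\cQ(\zeta_k)$ on each finite interval, given its end
states. Since $\cQ\ge0$, this property is equivalent to
\begin{equation}\label{eq:EL}
\sum_{k\in\Z}\cQ(\zeta_k,\zeta_k'')=0
\quad\text{for all finitely supported linearized trajectories }\zeta''.
\end{equation}

\emph{Step 2: The limit has constant increments.} The increments
$\omega_k=\zeta_{k+1}-\zeta_k$ form a bounded linearized trajectory. Condition
\eqref{eq:EL} is linear and shift invariant, so $\omega$ is also a minimizer on
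each finite interval. Compare $\omega$ on $[-T:T]$ with a trajectory that goes to
zero in $n$ steps, rests there, and reaches the prescribed end state in the last
$n$ steps. The cost of this competitor is bounded in $T$. Thus
$\sum_{k\in\Z}\cQ(\omega_k)<\infty$.

Consequently, every limit of shifts $\omega_{\cdot+k}$ with $|k|\to\infty$ is a
bounded linearized trajectory of zero cost. Assumption \ref{as:nd}(b) gives
$\dist(\omega_k,\cT)\to0$ as $|k|\to\infty$. Hence the states of $\omega$ at the
times $\pm T$ are within $o(1)$ of bounded vectors $w_\pm\in T_\xi M$. Take the
ramp \eqref{eq:ramp} with $w=(w_+-w_-)/(2T)$, and add the constant
$D\bar z(\xi)(w_++w_-)/2$. On $[-T:T]$ this trajectory costs $O(1/T)$, and it
misses the end states of $\omega$ by $o(1)$. By controllability, we can correct
this in the first and last $n$ steps at cost $o(1)$. Letting $T\to\infty$ gives
$\cQ(\omega_k)\equiv0$.

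By Assumption \ref{as:nd}(b), $\omega$ is a constant in $\cT$. Therefore
$\zeta_k=\zeta_0+k\omega_0$, and both $\cQ(\zeta_k)$ and $\dist(\zeta_k,\cT)$ are
independent of $k$. Passing to the limit in \eqref{eq:det1} gives
$\cQ(\zeta_0)\ge\kappa\dist(\zeta_0,\cT)^2$. Hence
\begin{equation}\label{eq:maxlim}
s_j^{-2}\max\{\ell_0^j,\kappa(\delta_0^j)^2\}\to\cQ(\zeta_0).
\end{equation}

\emph{Step 3: Slowing down.} Let $T\ge2n$ and $\theta=T/(T+1)$. The trajectory
$\theta\zeta$ on $[0:T+1]$ goes from $\theta\chi_0$ to
$\theta\chi_{T+1}=\chi_T-(1-\theta)\chi_0$. It misses $\chi_0$ and $\chi_T$ by
$O(1/T)$, which we correct in the first and last $n$ steps. Since
$\cQ(\zeta_k,\cdot)=\cQ(\zeta_0,\cdot)$, the correction changes the cost by
$O(1/T)$. We have thus joined $\chi_0$ to $\chi_T$ in $T+1$ steps at cost
\[
(T+1)\theta^2\cQ(\zeta_0)+O(1/T)=(T-1)\cQ(\zeta_0)+O(1/T).
\]
The original $T$ steps cost $T\cQ(\zeta_0)$. Fix $T$ so that the error term is
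below $\eps/2$, and replace the piece of $z^j$ on $[0:T]$ by a cheapest connection
with $T+1$ steps. By \eqref{eq:lift} and \eqref{eq:maxlim}, the asserted inequality
holds for $z^j$ when $j$ is large. This is a contradiction.
\end{proof}

We now introduce the object that describes the end of a long prediction.

\begin{definition}[Leaving arcs and exit set]\label{de:exit}
A leaving arc is a trajectory on $(-\infty:0]$. Its value is
$\sum_{k<0}\ell_k+\Phi(x_0)$. Let $\phi$ be the least value, and call the arcs with
value $\phi$ optimal. The exit set is
\[
\Xi=\Big\{\lim_{k\to-\infty}x_k\ \Big|\ (z_k)_{k<0}\text{ is an optimal leaving arc}\Big\}.
\]
For $\xi\in M$ we write $d_\Xi(\xi)=\min_{\xi'\in\Xi}d(\xi,\xi')$.
\end{definition}

\begin{lemma}[Convergence of leaving arcs]\label{le:exit}
Optimal leaving arcs exist. Each of them converges as $k\to-\infty$ to some
$\xi\in M$, and
\begin{equation}\label{eq:exit}
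|x_k-\xi|\le C\rho^{|k|}\delta(x_0),\qquad k\le0 .
\end{equation}
The constants depend on $\Phi$ only through a bound on $\sup|\Phi|$. The set
$\Xi\subset M$ is nonempty and compact.
\end{lemma}

\begin{proof}
The leaving arcs form a compact set in the product topology. The value is lower
semicontinuous, and it is finite on constant arcs in $\cM$. So the optimal arcs
form a nonempty compact set, and their cost is at most $2\sup|\Phi|$.

An optimal arc satisfies $\sum_{k<j}\ell_k\le C\delta(x_j)^2$ for all $j\le0$.
Indeed, if $\delta(x_j)$ is small, we compare with resting on $M$ and then steering
to $x_j$ by \eqref{eq:steer}. Otherwise the bound on the cost suffices. Thus
\eqref{eq:quasi} holds with $\eta=0$. Letting $i\to-\infty$ in Lemma
\ref{le:decay} gives $\delta_k\le C\rho^{|k|}\delta(x_0)$, and \eqref{eq:elem}
implies \eqref{eq:exit}. By \eqref{eq:exit}, the limit depends continuously on the
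optimal arc. Hence $\Xi$ is compact.
\end{proof}

\begin{proposition}[Estimates for the value function]\label{pr:value}
For all $x,x'\in\X$ and $N\ge N_0$,
\begin{gather}
-C\delta(x)^2\le W_N(x)-\phi\le
C\delta(x)^2+\frac{d_\Xi(\pi x)^2}{N}+CN^{-3/2},\label{eq:Wa}\\
-CN^{-2}\le W_{N+1}(x)-W_N(x)\le C\rho^N,\label{eq:Wb}\\
W_N(x)-W_N(x')\le C\big(\delta(x)^2+\delta(x')^2+N^{-1}|x-x'|+N^{-2}\big).\label{eq:Wc}
\end{gather}
The lower bound in \eqref{eq:Wa} holds for all $N\ge0$.
\end{proposition}

\begin{proof}
By Assumption \ref{as:reach}, $W_N$ is bounded uniformly in $N$. In \eqref{eq:Wa}
and \eqref{eq:Wc} we may therefore assume that $\delta(x)$ and $\delta(x')$ are
small.

\emph{Proof of \eqref{eq:Wa}.} Rest at $\pi x$, steer to $x$ by \eqref{eq:steer},
and follow a plan. This is a leaving arc, so $\phi\le C\delta(x)^2+W_N(x)$.

For the upper bound, let $\xi\in\Xi$ be $d$-nearest to $\pi x$. Choose an optimal
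leaving arc with limit $\xi$, and put $L=\lceil\sqrt N\rceil$. Steer from $x$ to
$\pi x$ in $n$ steps, and from there to $\xi$ in $N-L-2n$ steps. Use $n$ more steps
to reach the state of the arc at time $-L$, and then follow the arc. The bound
follows from \eqref{eq:steer}, \eqref{eq:upper} and \eqref{eq:exit}.

\emph{Proof of \eqref{eq:Wb}.} Take a plan with horizon $N$ from $x$. For
$i<j\le3N/4$, \eqref{eq:dp} and \eqref{eq:Wa} give
\begin{equation}\label{eq:rough}
\sum_{k=i}^{j-1}\ell_k\le C\big(\delta(x_i)^2+\delta(x_j)^2+N^{-1}\big).
\end{equation}
Lemma \ref{le:decay} with $\eta=N^{-1/2}$ yields $\delta_k\le CN^{-1/2}$ for
$N/4\le k\le N/2$. Let $I=[\lceil N/4\rceil:\lfloor N/2\rfloor-1]$. Then
\eqref{eq:rough} and \eqref{eq:det2} give $\sum_{k\in I}\delta_k^2\le C/N$. So $I$
contains $n+1$ consecutive steps with $\delta_k\le C/N$. By \eqref{eq:elem} and
\eqref{eq:steer}, they can be replaced by $n$ steps of total cost $CN^{-2}$. Thus
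$W_{N-1}(x)\le W_N(x)+CN^{-2}$, which proves the lower bound.

For the upper bound, take $K$ and $s_0$ from Lemma \ref{le:slow} with
$\eps=\kappa/4$. For large $N$ we have $\delta_k\le s_0$ on $I$. Suppose that some
$k$ with $[k-K:k+K]\subset I$ satisfies
$\delta_k\ge\frac12\max_{|r-k|\le K}\delta_r$. Then the lemma, with $s$ equal to
this maximum, gives $W_{N+1}(x)\le W_N(x)$.

Otherwise, the reverse inequality holds for all such $k$. Iterating it shows that
$\delta_k\le2^{-p}s_0$ whenever $[k-pK:k+pK]\subset I$. Hence $\delta_k\le C\rho^N$
on $n$ consecutive steps in the middle of $I$. By \eqref{eq:steer}, they can be
replaced by $n+1$ steps of cost at most $C\rho^N$.

\emph{Proof of \eqref{eq:Wc}.} Put $r=d(\pi x,\pi x')$ and
$T=2n+T_0+\lceil Nr\rceil$. By \eqref{eq:steer} and \eqref{eq:upper},
$\cC_T(x,x')\le C(\delta(x)^2+\delta(x')^2+r/N)$. The lower bound in \eqref{eq:Wb}
gives
\[
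W_N(x)\le W_{N+T}(x)+CTN^{-2}\le\cC_T(x,x')+W_N(x')+C(r/N+N^{-2}).
\]
It remains to use $r\le C(|x-x'|+\delta(x)+\delta(x'))$ and Young's inequality.
\end{proof}

\begin{theorem}[Practical exponential stability of $M$]\label{th:stab}
Let Assumptions \ref{as:M}--\ref{as:reach} hold, and let $\Phi$ be bounded and
lower semicontinuous. There are $N_0$, $C>0$ and $\rho\in(0,1)$ such that every
closed-loop trajectory with horizon $N\ge N_0$ satisfies, for all $t,P\ge0$,
\begin{gather}
\dist(z_t,\cM)\le C\big(\rho^t\dist(x_0,M)+N^{-1}\big),\label{eq:tube}\\
\Big|\sum_{t=0}^{P-1}\ell_t-V_\infty(x_0)\Big|\le
C\big(\rho^P+N^{-1}+P\rho^N\big).\label{eq:perf}
\end{gather}
In particular, $\limsup_{P\to\infty}\frac1P\sum_{t<P}\ell_t\le C\rho^N$.
\end{theorem}

\begin{proof}
By \eqref{eq:cl} and \eqref{eq:Wb},
\begin{equation}\label{eq:tele}
\sum_{t=i}^{j-1}\ell_t\le W_N(x_i)-W_N(x_j)+C(j-i)\rho^N .
\end{equation}
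Together with \eqref{eq:Wc}, this gives \eqref{eq:quasi} with $\eta=1/N$. Lemma
\ref{le:decay} with $i=0$ and $j\to\infty$ proves \eqref{eq:tube}.

Assumption \ref{as:reach} and \eqref{eq:steer} give $V_\infty(x)\le C\delta(x)^2$.
Hence $V_\infty(x_0)\le\sum_{t<P}\ell_t+C\delta(x_P)^2$, and \eqref{eq:tube} yields
one half of \eqref{eq:perf}.

For the other half, take a trajectory $z'$ that attains $V_\infty(x_0)$. It exists
by compactness. By \eqref{eq:det2}, $\sum_k\delta(x_k')^2\le C$, so
$\delta(x_k')^2\le C/N$ for some $k\le N/2$. Then \eqref{eq:Wa} gives
\[
W_N(x_0)\le V_\infty(x_0)+W_{N-k}(x_k')\le V_\infty(x_0)+\phi+C/N .
\]
Insert this and $W_N(x_P)\ge\phi-C\delta(x_P)^2$ into \eqref{eq:tele}, and use
\eqref{eq:tube}.
\end{proof}

\section{Closed-loop drift along the turnpike}\label{se:drift}

By Theorem \ref{th:stab}, the state eventually moves by $O(1/N)$ per step. Over
$N$ steps, these moves can add up to a displacement of order one. To identify it,
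we need $W_N$ to order $N^{-1}$ and a sharp upper bound for $W_{N+1}-W_N$ to order
$N^{-2}$.

\begin{proposition}[Asymptotics of the value function]\label{pr:asym}
For every fixed $R_0>0$, as $N\to\infty$ and uniformly in $x\in\X$ with
$\delta(x)\le R_0/N$,
\begin{align}
N\big(W_N(x)-\phi\big)&=d_\Xi(\pi x)^2+o(1),\label{eq:first}\\
N^2\big(W_{N+1}(x)-W_N(x)\big)&\le-d_\Xi(\pi x)^2+o(1).\label{eq:second}
\end{align}
\end{proposition}

\begin{proof}
It suffices to consider sequences of horizons $N\to\infty$ and of plans with
$\delta(x_0)\le R_0/N$ and $x_0\to\xi\in M$. We may pass to subsequences, and we
suppress the sequence index. Constants in this proof may depend on $R_0$.

\emph{Proof of \eqref{eq:first}.} The upper bound is contained in \eqref{eq:Wa}.
For every $j\le N$, \eqref{eq:dp} and \eqref{eq:Wa} give
\begin{equation}\label{eq:head}
\sum_{k<j}\ell_k\le C\big(N^{-1}+\delta(x_j)^2\big).
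\end{equation}
So \eqref{eq:quasi} holds on $[0:N]$ with $\eta=N^{-1/2}$, and therefore
\begin{equation}\label{eq:plan}
\delta_k\le C\big(N^{-1/2}+\rho^{N-k}\big),\qquad k<N .
\end{equation}
Let $p=\lceil N^{1/4}\rceil$. From \eqref{eq:head}, \eqref{eq:plan} and
\eqref{eq:det2} we obtain $\sum_{k<N-p}\delta_k^2\le C/N$. Choose
$j\in[N-2p:N-p-1]$ with $\delta_j^2\le CN^{-5/4}$. Since
$\sum_{k<j}\delta_k^3\le CN^{-3/2}$, the estimates \eqref{eq:lower} and
\eqref{eq:Wa} yield
\[
W_N(x_0)=\sum_{k<j}\ell_k+W_{N-j}(x_j)
\ge\phi+\frac{d(\pi x_0,\pi x_j)^2}{N}-CN^{-5/4}.
\]

It remains to show that $\dist(x_j,\Xi)\to0$. Shift the plans so that they end at
time $0$. A subsequence converges pointwise to a leaving arc. By lower
semicontinuity, its value is at most $\lim W_N(x_0)=\phi$, so it is optimal. For
fixed $L$, Lemma \ref{le:exit} gives $\dist(x_{N-L},\Xi)\le C\rho^L+o(1)$. On the
other hand, \eqref{eq:elem} and \eqref{eq:plan} give
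$|x_j-x_{N-L}|\le C(pN^{-1/2}+\rho^L)$. Let $N\to\infty$ and then $L\to\infty$.

\emph{Proof of \eqref{eq:second}.} For $i<j\le3N/4$, \eqref{eq:dp} and
\eqref{eq:Wb} give
\[
\sum_{k=i}^{j-1}\ell_k\le W_{N-j}(x_i)-W_{N-j}(x_j)+C\rho^{N/4}.
\]
By \eqref{eq:Wc}, we obtain \eqref{eq:quasi} on this range with $\eta=1/N$. Put
$N'=\lfloor N/2\rfloor$. Lemma \ref{le:decay} gives a constant $R_1$ with
$\delta_k\le R_1/N$ for all $k\le N'$.

We may assume that $x_{N'}\to\xi'\in M$. Put $r=d_\Xi(\xi)$ and $r'=d_\Xi(\xi')$. By
\eqref{eq:dp} and \eqref{eq:first},
\[
N\sum_{k<N'}\ell_k=N\big(W_N(x_0)-W_{N-N'}(x_{N'})\big)\to r^2-2r'^2 .
\]
By \eqref{eq:lower}, this limit is at least $2d(\xi,\xi')^2\ge2(r-r')^2$. That
inequality is equivalent to $(r-2r')^2\le0$. Hence $r'=r/2$, and the limit equals
$r^2/2$.

Fix $\eps>0$ and take $K$ from Lemma \ref{le:slow}. The first and last $K$ terms of
$\sum_{k<N'}\ell_k$ contribute $O(N^{-2})$. Hence some $k\in[K:N'-K]$ satisfies
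$N^2\ell_k\ge r^2-o(1)$. Apply Lemma \ref{le:slow} around this $k$ with $s=R_1/N$.
It lengthens the plan by one step without changing its end states, and it gives
\[
N^2\big(W_{N+1}(x_0)-W_N(x_0)\big)\le-r^2+\eps R_1^2+o(1).
\]
Since $R_1$ does not depend on $\eps$, this proves \eqref{eq:second}.
\end{proof}

A \emph{shortest geodesic to $\Xi$} is a curve $\gamma:[0,1]\to M$ of constant
$g$-speed with $\gamma(1)\in\Xi$ and length $d_\Xi(\gamma(0))$. We can now state the
main result.

\begin{theorem}[Geodesic drift and selection]\label{th:main}
Let Assumptions \ref{as:M}--\ref{as:reach} hold, and let $\Phi$ be bounded and lower
semicontinuous. There are $N_0$, $C>0$, $\rho\in(0,1)$ and positive numbers
$\sigma_N\to0$ such that every closed-loop trajectory with horizon $N\ge N_0$ has
the following properties.
\begin{itemize}
\item[(i)] There is a shortest geodesic $\gamma$ to $\Xi$ such that
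\[
\big|x_t-\gamma\big(1-e^{-t/N}\big)\big|\le C\rho^t\dist(x_0,M)+\sigma_N
\qquad\text{for }0\le t\le N/\sigma_N .
\]
\item[(ii)] For all $t\ge0$,
\[
\dist(x_t,\Xi)\le Ce^{-t/N}\dist(x_0,\Xi)+\sigma_N .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $t_N=\lceil\sqrt N\rceil$. By \eqref{eq:tube} and \eqref{eq:elem}, there is
$R_0$ such that all closed-loop trajectories satisfy $\delta_t\le R_0/N$ for
$t\ge t_N$, and
\begin{equation}\label{eq:layer}
|x_t-x_{t'}|\le C\rho^t\delta(x_0)+CN^{-1/2}\qquad\text{for }t\le t'\le t_N .
\end{equation}

\emph{Step 1: The limit curves.} Consider any sequence of closed-loop trajectories
with $N\to\infty$ and $\delta_t\le R_0/N$ for all $t\ge0$. Their steps have size
$O(1/N)$. By the Arzel\`a--Ascoli theorem, the maps
$\tau\mapsto x_{\lfloor N\tau\rfloor}$ converge along a subsequence, locally
uniformly, to a Lipschitz curve $\xi:[0,\infty)\to M$. Set
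$r(\tau)=d_\Xi(\xi(\tau))$.

Fix $0\le a<b$. Multiply \eqref{eq:cl} by $N$ and sum over
$\lfloor Na\rfloor\le t<\lfloor Nb\rfloor$. The left-hand side telescopes, and we
apply \eqref{eq:first} to it. On the right-hand side we use \eqref{eq:lower} for the
stage costs and \eqref{eq:second} for the increments. In the limit,
\[
r(b)^2-r(a)^2\le-\frac{d(\xi(a),\xi(b))^2}{b-a}-\int_a^br(\tau)^2\,\mathrm d\tau .
\]
Divide by $b-a$ and let $b\downarrow a$. With $v=g_\xi(\dot\xi)^{1/2}$ we obtain
\begin{equation}\label{eq:edi}
2r\dot r\le-v^2-r^2\qquad\text{almost everywhere}.
\end{equation}
The function $d_\Xi$ is $1$-Lipschitz for $d$, so $|\dot r|\le v$. Then
\eqref{eq:edi} implies $(v-r)^2\le0$. Hence $v=r$ and $r\dot r=-r^2$ almost
everywhere, and therefore
\[
r(\tau)=e^{-\tau}r(0).
\]
The curve $\xi$ has total length $\int_0^\infty v\,\mathrm d\tau=r(0)$, and it
converges to a point of $\Xi$. Its length up to time $\tau$ is $(1-e^{-\tau})r(0)$.
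Thus $\xi(\tau)=\gamma(1-e^{-\tau})$ for a shortest geodesic $\gamma$ to $\Xi$.

\emph{Step 2: Proof of (i).} A closed-loop trajectory restarted at any time
$t\ge t_N$ is of the kind considered in Step 1. Since $t_N/N\to0$, it follows that
for each fixed $T$,
\[
\sup\ \inf_\gamma\ \max_{t_N\le t\le TN}\big|x_t-\gamma(1-e^{-t/N})\big|\to0
\qquad\text{as }N\to\infty .
\]
The supremum runs over all closed-loop trajectories with horizon $N$, and the
infimum over all shortest geodesics to $\Xi$. Indeed, a sequence violating this
would contradict Step 1. By a diagonal argument, the convergence persists for some
$T=T_N\to\infty$. Together with \eqref{eq:layer}, this proves (i).

\emph{Step 3: Proof of (ii).} For the same reason, there are $\eps_N\to0$ such that
all closed-loop trajectories satisfy
\[
d_\Xi(\pi x_{t+k})\le e^{-k/N}d_\Xi(\pi x_t)+\eps_N
\qquad\text{for }t\ge t_N,\ k\in[0:N].
\]
We iterate over blocks of length $N$ and sum the geometric series. This gives
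\[
d_\Xi(\pi x_t)\le e^{-(t-t_N)/N}d_\Xi(\pi x_{t_N})+3\eps_N\qquad\text{for all }t\ge t_N .
\]
For $t\le t_N$, \eqref{eq:layer} and $\delta(x_0)\le\dist(x_0,\Xi)$ give
$\dist(x_t,\Xi)\le C\dist(x_0,\Xi)+CN^{-1/2}$. For $t\ge t_N$ we have
$|x_t-\pi x_t|\le C/N$. Since $d$ is equivalent to the Euclidean distance on $M$,
(ii) follows. Enlarging $\sigma_N$ preserves both (i) and (ii), so one sequence
serves for both.
\end{proof}

\begin{remark}[Sharpness and the role of the terminal term]\label{re:sharp}
Suppose that $\Xi\ne M$. By (i), a closed loop that starts in $M\setminus\Xi$ moves
a distance of order one in $N$ steps. In view of \eqref{eq:elem}, the order $N^{-1}$
in \eqref{eq:tube} cannot be improved. Also, a longer horizon slows down the
approach to $\Xi$.

For $\Phi=0$, that is, for MPC with the rotated cost, all constant arcs in $\cM$ are
optimal. Then $\Xi=M$ and there is no drift on the time scale $N$. Hence the rotated
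and the original scheme cannot be interchanged in a closed-loop analysis, however
large $N$ is.
\end{remark}

We now return to the cost in \eqref{eq:eocp}. Let $\cJ_P^{cl}$ be its sum over the
first $P$ steps of a closed-loop trajectory. Our benchmark is the infinite-horizon
value
\[
\cJ_\infty^*(x_0)=\inf\ \limsup_{P\to\infty}\cJ_P(x_0,u),
\]
where the infimum runs over all trajectories on $[0:\infty)$ starting at $x_0$. For
fixed $N$ the average closed-loop cost may be positive, so we compare over long
finite times, as is usual for MPC without terminal conditions \cite{GS14}. We call
integers $P_N$ \emph{observation times} if $P_N/N\to\infty$ and
$(\log P_N)/N\to0$. An example is $P_N=N^2$.

\begin{corollary}[Energy performance]\label{co:energy}
Under the assumptions of Theorem \ref{th:main},
\begin{equation}\label{eq:Jstar}
\cJ_\infty^*(x_0)=V_\infty(x_0)+\min_MH-H(x_0).
\end{equation}
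For any observation times $P_N$, uniformly over all closed-loop trajectories with
horizon $N$,
\begin{equation}\label{eq:gap}
\dist\Big(\cJ_{P_N}^{cl}-\cJ_\infty^*(x_0),\
\big\{H(\xi)-\min_MH\mid\xi\in\Xi\big\}\Big)\to0\qquad\text{as }N\to\infty .
\end{equation}
The difference $\cJ_{P_N}^{cl}-\cJ_\infty^*(x_0)$ tends to zero for all initial
states and all observation times if and only if $H=\min_MH$ on $\Xi$.
\end{corollary}

\begin{proof}
A trajectory with $\sum_k\ell_k=\infty$ has $\cJ_P\to\infty$. A trajectory with
finite cost has $\delta_k\to0$ by \eqref{eq:det2}. With \eqref{eq:rot}, this proves
the inequality $\ge$ in \eqref{eq:Jstar}. For the converse, follow a minimizer of
$V_\infty(x_0)$ until it is close to $M$, and steer onto $M$. Then travel slowly to a
minimizer of $H$ on $M$ and rest there. By \eqref{eq:steer} and \eqref{eq:upper}, the
additional rotated cost can be made arbitrarily small.

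Now \eqref{eq:rot}, \eqref{eq:perf} and \eqref{eq:Jstar} give
\[
\cJ_{P_N}^{cl}-\cJ_\infty^*(x_0)=H(x_{P_N})-\min_MH+o(1).
\]
Theorem \ref{th:main}(ii) yields \eqref{eq:gap}, and with it the sufficiency in the
last assertion. For necessity, start at $\xi\in\Xi$ and take
$P_N=\min\{\lfloor N/\sigma_N\rfloor,N^2\}$. The geodesic in Theorem
\ref{th:main}(i) then has length $O(\sigma_N)$, so $x_{P_N}\to\xi$.
\end{proof}

For $\Phi=H$, the set $\Xi$ marks the points from which energy is best recovered.
These need not be the points at which the least energy is stored. The two notions can
be brought together by charging only a small fraction of the stored energy, and by
charging it well before the end of the prediction.

\begin{corollary}[A nearly energy-optimal scheme]\label{co:fix}
Let Assumptions \ref{as:M}--\ref{as:reach} hold and let $\eps>0$. Fix a sufficiently
small $\theta>0$ and a sufficiently large integer $L$. Then MPC with the cost
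\[
\sum_{k=0}^{N+L-1}\ell(x_k,u_k)+\theta H(x_N)
\]
satisfies $\limsup_{N\to\infty}|\cJ_{P_N}^{cl}-\cJ_\infty^*(x_0)|\le\eps$ for any
observation times, uniformly over all closed-loop trajectories.
\end{corollary}

\begin{proof}
The scheme is \eqref{eq:W} with $\Phi=\theta H+V_L$. This function is lower
semicontinuous by compactness, and it is bounded uniformly in $\theta\le1$ and $L$.
Take an optimal leaving arc with limit $\xi$, and continue it from its end state $x_0$
by a minimizer of $V_L(x_0)$. Comparison with the constant arc at a minimizer of $H$ on
$M$ gives
\[
\sum_{k<L}\ell_k+\theta H(x_0)\le\theta\min_MH .
\]
Thus $H(x_0)\le\min_MH$, and the continued arc has cost at most $C\theta$. As
$\theta\to0$ and $L\to\infty$, every pointwise limit of such trajectories is a
zero-cost trajectory on $\Z$. By Assumption \ref{as:M}, $\delta(x_0)\to0$, uniformly
over the optimal arcs. Lemma \ref{le:exit} gives $|x_0-\xi|\le C\delta(x_0)$ with $C$
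independent of $\theta$ and $L$. Hence $\max_\Xi H-\min_MH\to0$, and the claim follows
from \eqref{eq:gap}.
\end{proof}

\section{Example: Selection of the maximal stored energy}\label{se:example}

We give an example in which all objects can be computed by hand. Consider a damped
point mass in the plane, attached to an anisotropic spring and driven by a force. Its
state is $x=(q,p)\in\R^2\times\R^2$. We use \eqref{eq:dd} with
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad
R=\begin{bmatrix}0&0\\0&2I\end{bmatrix},\quad
Q=\begin{bmatrix}S&0\\0&I\end{bmatrix},\quad
b=\begin{bmatrix}0\\I\end{bmatrix},\quad
S=\begin{bmatrix}8&0\\0&1\end{bmatrix}.
\]
The task is to keep the mass on the ellipse $E=\{q\mid q_1^2+q_2^2/4=1\}$.
Accordingly, $h(x)$ is the signed distance of $q$ from $E$, and $y_{\rm ref}=0$. Let
$\X=\{H\le20\}$. Let $\Uset$ be a closed ball whose interior contains all inputs that
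map a state of $\X$ into $\X$. We consider \eqref{eq:eocp}, that is, $\Phi=H$.

With $v=(4I+\frac12S)^{-1}(2p-Sq)$, the system and the rotated cost read
\[
q_{k+1}=q_k+v_k,\qquad p_{k+1}=2v_k-p_k+u_k,\qquad
\ell=2|v|^2+\dist(q,E)^2 .
\]
The pair $(q,v)$ is a linear coordinate system, and $u_k$ assigns $v_{k+1}$ freely.

\medskip\noindent\emph{Assumptions:} Zero cost for all times means that $v\equiv0$ and
that $q$ is a constant point of $E$. So Assumption \ref{as:M} holds with
\[
M=\{(q,\tfrac12Sq)\mid q\in E\},\qquad \bar u=Sq .
\]
The system is linear and controllable in two steps, and $\ell$ is smooth near $\cM$. A
linearized trajectory of zero cost has zero $v$-component and a constant $q$-component
tangent to $E$. This verifies Assumption \ref{as:nd}.

For Assumption \ref{as:reach}, note that $(J-R)Q$ is Hurwitz. With $u=0$, the state
therefore stays in $\X$ and reaches any given neighborhood of the origin in uniformly
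bounded time. From there, move $q$ in small equal steps along a segment to $(0,2)$ and
stop. On the way $H\le3$, provided that the neighborhood and the steps are small enough.

The dissipation metric is $g=2|\mathrm dq|^2$. At $q=(\cos\alpha,2\sin\alpha)$, the
stored energy on $M$ is
\[
H=12\cos^2\alpha+\tfrac52\sin^2\alpha .
\]

\medskip\noindent\emph{Exit set:} Along a leaving arc of finite value, put
$s_k=\dist(q_k,E)$. Then $s_k\to0$ as $k\to-\infty$, and $|v_k|\ge|s_{k+1}-s_k|$. Hence
\begin{equation}\label{eq:exarc}
\ell_k\ge s_k^2+2(s_{k+1}-s_k)^2=s_{k+1}^2-s_k^2+(s_{k+1}-2s_k)^2 .
\end{equation}
Summing over $k<0$, we see that the value is at least
\[
s_0^2+\tfrac12q_0^\top Sq_0
\ge\min_{e\in E}\ \min_{q\in\R^2}\big(|q-e|^2+\tfrac12q^\top Sq\big)
=\min_{e\in E}\big(\tfrac45e_1^2+\tfrac13e_2^2\big)=\tfrac45 .
\]
Equality in this line requires $q_0=\pm(\frac15,0)$. The value $\frac45$ is attained by
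$q_k=\pm(1-\frac45\,2^k,0)$, $k\le0$, with $p_0=0$. These two arcs have
$p_k=\pm(4-\frac{32}5\,2^k,0)$ for $k<0$. They satisfy $H\le12$ and are thus admissible.
So $\phi=\frac45$.

By \eqref{eq:exarc}, every optimal arc has $s_{k+1}=2s_k$ and $|v_k|=s_{k+1}-s_k$. Its
path therefore has length $s_0$. Its limit must then be the point of $E$ nearest to $q_0$,
which is $\pm(1,0)$. We conclude that
\[
\Xi=\{(q,\tfrac12Sq)\mid q=\pm(1,0)\}.
\]
These are exactly the \emph{maximizers} of $H$ on $M$.

\medskip\noindent\emph{Closed loop:} By Theorem \ref{th:main} and Corollary
\ref{co:energy}, energy-optimal MPC drives every initial state into a neighborhood of these
two points that shrinks as $N\to\infty$, and
\[
\cJ_{N^2}^{cl}-\cJ_\infty^*(x_0)\to12-\tfrac52=\tfrac{19}2
\qquad\text{for every }x_0\in\X .
\]
Suppose, for instance, that the mass starts in the steady state with $q=(0,2)$. There the
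tracking error is zero and the stored energy is minimal on $M$. Staying at rest costs
nothing, and $\cJ_\infty^*=0$. Nevertheless, as $N\to\infty$, the controller moves the mass
along a quarter of the ellipse, and the remaining arc length decays like $e^{-t/N}$. It
supplies $19/2$ units of energy to prepare a recovery maneuver that it never carries out.

\section{Conclusion}\label{se:concl}

We have described the closed loop of energy-optimal MPC for long horizons when zero-cost
operation takes place on a reachable, nondegenerate, compact and connected manifold of
steady states in the interior of the constraints. The state first approaches this manifold
exponentially fast. It then follows a shortest geodesic of the dissipation metric, with time
constant $N$, to the set from which optimal leaving arcs emanate. The average cost is
exponentially small in $N$. The accumulated cost, however, can exceed the optimum by an
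amount that does not vanish as $N\to\infty$. A small price on the stored energy, placed before
the end of the prediction, makes this excess arbitrarily small.

The proofs do not cover manifolds that meet the boundary of the constraints, such as an affine
space of steady states cut off by an energy bound. They also do not cover nonstationary
zero-cost dynamics beyond the symmetric case of Remark \ref{re:general}. The selected operating
regime in these cases remains to be determined.

\end{document}
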